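\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in,footskip=0.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Phase retrieval for type I groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every infinite-dimensional irreducible unitary representation of a second countable locally compact group of type I does phase retrieval. In fact, for a Baire generic window, the rank-one projections onto its orbit span a dense subspace of the Hilbert--Schmidt operators. The same holds for infinite-dimensional square-integrable representations of all second countable locally compact groups, whereas the spanning property can fail for the free group.

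For finite groups we prove a sharp bound on zeros. For an irreducible representation of dimension $d$ and a generic window, every nonzero matrix coefficient vanishes on at most the fraction $(d-1)/(2d)$ of the group.
\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small phase retrieval; operator recovery; type I group; square-integrable representation; group frame}

\noindent\textbf{\small AMS Subject Classification:} {\small 42C15; 22D10; 22D25; 43A65}

\section{Introduction}

Phase retrieval asks whether a vector is determined, up to a unimodular factor, by the moduli of its scalar products with a given family of vectors; see \cite{BCE} and the survey \cite{GKR}. The best known families, such as Gabor and wavelet systems, are orbits of irreducible group representations. This paper is concerned with the question of which irreducible representations have such an orbit.

Throughout, $G$ is a second countable locally compact group, and representations are unitary, strongly continuous and act on separable spaces. Let $\pi$ be an irreducible representation on $\cH$. We write $g\eta$ for $\pi(g)\eta$, and $V_\eta f(g)=\langle f,g\eta\rangle$. The window $\eta$ \textbf{does phase retrieval} if $|V_\eta f|=|V_\eta f'|$ implies $f'\in\mathbb{T}f$, and $\pi$ does phase retrieval if such a window exists.

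Let $\cK$ be the space of Hilbert--Schmidt operators on $\cH$, with the conjugation representation $\Pi(g)A=\pi(g)A\pi(g)^*$. Let $u\otimes v$ be the operator $z\mapsto\langle z,v\rangle u$, and put $P_\eta=\eta\otimes\eta$. Following \cite{Fu}, we say that $\eta$ \textbf{yields operator recovery} if $P_\eta$ is cyclic for $\Pi$. Such windows are also called maximal spanning vectors \cite{LJBCH}. For them, every $A\in\cK$ is determined by the function $g\mapsto\langle Ag\eta,g\eta\rangle$. Taking $A=P_f$ shows that operator recovery implies phase retrieval.

In finite dimensions, operator recovery has been established for projective representations of abelian groups \cite{LJBCH} and for various other families, see \cite{BFO,Ch}. In infinite dimensions, the published results known to us concern three classes. Heisenberg groups over locally compact abelian groups are treated in \cite{KLSW,CLX}. F\"uhr and Oussa \cite{FO} proved phase retrieval for all irreducible representations of simply connected nilpotent Lie groups, by an induction based on Kirillov's lemma. Recently F\"uhr \cite{Fu} obtained operator recovery for the irreducible square-integrable quasi-regular representations of affine groups $\mathbb{R}^n\rtimes H$. All these proofs work in an explicit model of the representation.

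We give an argument that needs no such model and applies to all groups of type I, that is, to all groups whose irreducible representations admit a reasonable classification. This class contains the connected nilpotent and semisimple Lie groups, the reductive groups over local fields, all linear algebraic groups over local fields of characteristic zero, and the automorphism groups of regular trees; see \cite{BH,BE}. The following two examples show what can be expected.

\begin{example}\label{ex:heis} (The Heisenberg group)
For the Schr\"odinger representation on $L^2(\mathbb{R})$, the Weyl transform turns $\Pi$ into multiplication by characters on $L^2(\mathbb{R}^2)$. Hence $\eta$ yields operator recovery iff its ambiguity function is nonzero almost everywhere \cite{KLSW}. The algebra $\Pi(G)''$ is abelian, and cyclic vectors exist only because it acts with multiplicity one.
\end{example}

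\begin{example}\label{ex:free} (The free group)
Let $G$ be free on $a,b$, and let $\pi$ be the quasi-regular representation on $\ell^2(G/\langle a\rangle)$. The infinite subgroup $\langle a\rangle$ is malnormal, so $\pi$ is irreducible by Mackey's criterion \cite{BH}. The action of $G$ on ordered pairs of distinct cosets is free and has infinitely many orbits. Thus $\Pi$ contains two copies of the regular representation. For a discrete group this sum is not cyclic, since it has von Neumann dimension two. Hence no window yields operator recovery.
\end{example}

\subsection{Main contributions}
\begin{itemize}
\item If $G$ is of type I and $\pi$ is infinite-dimensional, the windows yielding operator recovery form a dense $G_\delta$ set. In particular, $\pi$ does phase retrieval (Theorem \ref{thm:main}).
\item The same holds for arbitrary $G$ if $\pi$ is infinite-dimensional and square-integrable (Theorem \ref{thm:sq}).
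\item If $G$ is finite and $\dim\pi=d$, the proportion of zeros $p_0(\pi)$ introduced in \cite{FO} satisfies the sharp estimate $p_0(\pi)\le (d-1)/(2d)$ (Theorem \ref{thm:p0}).
\end{itemize}
For nilpotent groups of type I, including all finite nilpotent groups, no restriction on the dimension is needed (Corollary \ref{cor:nil}).

The method is to study the projection $e(\eta)$ onto the cyclic subspace of $P_\eta$. By Baire's theorem it has many points of continuity, and we show that $e(\eta)=1$ at each of them. To do so we perturb $\eta$ by a small vector that has been moved far away by the group. This is a familiar way of building cyclic vectors. The difficulty here is that $P_\eta$ is quadratic in $\eta$, so the perturbation creates cross terms which are much larger than the term we want. The type I property is used to show that these terms either become negligible or can be made to cancel.

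\section{Generic windows and square-integrable representations}

We put $\cM=\Pi(G)''$ and use the basic theory of von Neumann algebras as presented in \cite{KR}. Let $E_\infty$ be the central projection for which $\cM E_\infty$ is properly infinite (or zero) and $\cM(1-E_\infty)$ is finite.

For a vector $Y$ in any representation, $\varphi_Y(g)=\langle gY,Y\rangle$ denotes its positive definite function, and also the corresponding functional on $C^*(G)$. On bounded sets, the weak$^*$ topologies of $C^*(G)^*$ and $L^\infty(G)$ agree. Note that $\varphi_{u\otimes v}=\varphi_u\overline{\varphi_v}$. The first lemma is standard.

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[(a)] A nonnegative matrix coefficient of a representation without nonzero invariant vectors has infimum zero.
\item[(b)] If a subgroup $N<G$ fixes no nonzero element of $\cK$, there are $n_k\in N$ with $\pi(n_k)\to0$ weakly. This applies to $N=G$ if $\dim\cH=\infty$.
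\end{enumerate}
\end{lemma}
\begin{proof}
The element of least norm in the closed convex hull of an orbit is invariant, hence zero. This gives (a). For (b), apply (a) to $\langle\Pi(n)D,D\rangle=\|D^{1/2}\pi(n)D^{1/2}\|_2^2$, where $D\in\cK$ is positive and injective. The last statement follows from Schur's lemma.
\end{proof}

Error terms will be measured by the following quantity, which is the fidelity of quantum information theory.

\begin{definition}
For vectors $Y,A$ in two representations of $G$, let $F(Y,A)$ be the supremum of $|\langle TY,A\rangle|$ over all intertwining operators $T$ with $\|T\|\le1$.
\end{definition}

Clearly $F$ is a seminorm in each variable, and $F(Y,A)\le\|Y\|\|A\|$. If $x$ lies in the von Neumann algebra generated by the direct sum of the two representations, then $F(xY,A)=F(Y,x^*A)$. In particular, a projection $q$ in this algebra gives
\begin{equation}\label{eq:proj}
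F(Y,A)\le\|qY\|\,\|A\|+\|Y\|\,\|A-qA\|.
\end{equation}

\begin{lemma}\label{lem:usc}
If $(Y_k)$ is bounded and $\varphi_{Y_k}\to\varphi_Y$ weak$^*$, then $\limsup_kF(Y_k,A)\le F(Y,A)$.
\end{lemma}
\begin{proof}
Let $T_k$ be intertwining contractions, and let $W$ be a weak limit point of $(T_kY_k)$. For $x\in C^*(G)$ we have $\|xW\|\le\lim_k\|xY_k\|=\|xY\|$. Hence $xY\mapsto xW$ extends to an intertwining contraction. It maps $Y$ to $W$, as an approximate identity shows.
\end{proof}

Let $e(\eta)\in\cM'$ be the projection onto the closure of $\cM P_\eta$. Let $\cR\subset\cH$ be the set of points at which $\eta\mapsto e(\eta)$ is continuous for the strong operator topology. The next lemma contains the estimate on which both of our infinite-dimensional theorems rest.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] $\cR$ is a dense $G_\delta$ set, and it contains every window that yields operator recovery.
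\item[(b)] Let $\eta\in\cR$ and $A\in\cK$ with $e(\eta)A=0$. There is a nondecreasing function $\delta$ with $\delta(s)\to0$ as $s\to0$, such that for all $g\in G$, $\zeta\in\cH$, $y\in\cM$ and $t>0$,
\begin{equation}\label{eq:key}
\begin{split}
|\langle yP_\zeta,A\rangle|\le{}&\|y\|\,\|\zeta\|^2\,\delta(t\|\zeta\|)+t^{-2}F(yP_{g\eta},A)\\
&+t^{-1}F(y(\zeta\otimes g\eta),A)+t^{-1}F(y(g\eta\otimes\zeta),A).
\end{split}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For fixed $A$, the function
\[
\eta\mapsto\langle e(\eta)A,A\rangle=\|A\|^2-\inf_{y\in\cM}\|A-yP_\eta\|^2
\]
is lower semicontinuous. It is therefore continuous on a dense $G_\delta$ set, and at every point where $e(\eta)=1$. Let $A$ run through a countable dense set, and recall that the weak and strong operator topologies agree on projections.

(b) Put $\delta(s)=\sup\{\|e(\eta')A\|:\|\eta'-\eta\|\le s\}$. Let $\eta'=\eta+tg^{-1}\zeta$. The intertwining contraction $T=1-e(\eta')$ annihilates
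\[
yP_{g\eta'}=yP_{g\eta}+t\,y(\zeta\otimes g\eta+g\eta\otimes\zeta)+t^2\,yP_\zeta .
\]
Apply $T$, take the scalar product with $A$, and divide by $t^2$. Since $\langle TyP_\zeta,A\rangle=\langle yP_\zeta,A-e(\eta')A\rangle$, this gives \eqref{eq:key}.
\end{proof}

The operators $P_\zeta$ span a dense subspace of $\cK$. So we aim to make the right-hand side of \eqref{eq:key} small. In the simplest situation, the cross terms disappear by themselves.

\begin{definition}
We say that $\pi$ has \textbf{negligible cross terms} if
\begin{equation}\label{eq:cross}
F(\zeta\otimes v_k,A)\to0\quad\text{and}\quad F(v_k\otimes\zeta,A)\to0
\end{equation}
for all $\zeta\in\cH$, all $A\in\cK$ and all weakly null sequences $(v_k)$ in $\cH$.
\end{definition}

\begin{lemma}\label{lem:compact}
Let $L<G$ be an open subgroup, and let $\cH_1\subset\cH$ be a closed $L$-invariant subspace on which $\pi(h)$ is compact for all $h\in C_c(L)$. Then \eqref{eq:cross} holds for all $\zeta\in\cH$, $A\in\cK$ and all weakly null sequences in $\cH_1$.
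\end{lemma}
\begin{proof}
For $h\in C_c(L)$ put $h'=(h^**h)\overline{\varphi_\zeta}\in C_c(L)$. Then
\[
\|\Pi(h)(v_k\otimes\zeta)\|^2=\langle\pi(h')v_k,v_k\rangle\to0 .
\]
Taking adjoints and replacing $h$ by $\overline h$ gives $\Pi(h)(\zeta\otimes v_k)\to0$. Thus \eqref{eq:cross} holds with $\Pi(h)^*A$ in place of $A$, and these vectors are dense in $\cK$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Assume that $\dim\cH=\infty$, that $\cM$ is semifinite, and that $\pi$ has negligible cross terms. Let $\eta\in\cR$.
\begin{enumerate}
\item[(a)] $e(\eta)\ge E_\infty$.
\item[(b)] $e(\eta)\ge E$ for every central projection $E$ such that $\cM E$ is finite and has a cyclic vector in $E\cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proof of Part (a): Let $A\in E_\infty\cK$ with $e(\eta)A=0$. Fix a faithful normal semifinite trace $\Tr$ on $\cM E_\infty$, and let $h\ge0$ be the density of the vector functional of $P_\eta$ on this algebra. Fix a positive injective $D\in\cK$.

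Given $\varepsilon>0$, choose a projection $q\le E_\infty$ of finite trace with $\|A-qA\|<\varepsilon$, and a positive $h'\in L^1(\Tr)\cap L^2(\Tr)$ with $\|h-h'\|_1<\varepsilon^2$. The conjugation action of $G$ on $L^2(\Tr)$ has no nonzero invariant vector, since such a vector would give a nonzero central projection of finite trace. The representation $\Pi$ has none either. By Lemma \ref{lem:mix}(a) there is $g$ with
\[
\Tr\big(q\,\Pi(g)h'\Pi(g)^*\big)+\langle Dg\eta,g\eta\rangle<\varepsilon^2 .
\]
In particular $\|qP_{g\eta}\|^2<2\varepsilon^2$. Letting $\varepsilon\to0$ and using \eqref{eq:proj}, we obtain $g_k\in G$ with $F(P_{g_k\eta},A)\to0$ and $g_k\eta\to0$ weakly. Now apply \eqref{eq:key} with $y=1$ and $g=g_k$. Let $k\to\infty$ and then $t\to0$. We get $\langle P_\zeta,A\rangle=0$ for all $\zeta$, so $A=0$.

Proof of Part (b): Let $\Tr$ now be a faithful normal tracial state on $\cM E$. We first show the following. If $(Y_k)$ is bounded in $\cK$ and $F(Y_k,A)\to0$ for all $A\in\cK$, then
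\begin{equation}\label{eq:unif}
F(b_kY_k,A)\to0\quad\text{for all }A\in E\cK\text{ and all projections }b_k\in\cM E .
\end{equation}
The state $\Tr$ is given by a vector $\Omega\in E\cK\oplus E\cK\oplus\cdots$. Truncating $\Omega$ shows that $F(Y_k,\Omega)\to0$. The vectors $A\in E\cK$ whose vector functional is dominated by a multiple $c\Tr$ are dense, so it suffices to treat these. For $x\in\cM E$ we then have
\[
\|xb_kA\|^2\le c\Tr(b_kx^*xb_k)\le c\|x\Omega\|^2 .
\]
Hence $b_kA$ is the image of $\Omega$ under an intertwiner of norm at most $\sqrt c$. Therefore $F(b_kY_k,A)=F(Y_k,b_kA)\le\sqrt c\,F(Y_k,\Omega)$, which proves \eqref{eq:unif}.

Let $b$ be the largest projection in $\cM E$ with $bP_\eta=0$, and let $z$ be its central support. Choose $g_k$ with $\pi(g_k)\to0$ weakly, and put $b_k=\Pi(g_k)b\Pi(g_k)^*$. Then $b_kP_{g_k\eta}=0$. Passing to a subsequence, we may assume that $b_k$ converges weakly to some $x\ge0$. Since $\Tr(xz')=\Tr(bz')$ for all central $z'$, the central support of $x$ is $z$.

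Let $A\in E\cK$ with $e(\eta)A=0$. Apply \eqref{eq:key} with $y=b_k$ and $g=g_k$, and use \eqref{eq:unif}. This gives $\langle xP_\zeta,A\rangle=0$ for all $\zeta$, so $xA=0$. These $A$ form an $\cM$-invariant subspace, and hence $zA=0$ for all of them. Thus $e(\eta)\ge z$.

The vector $(E-z)P_\eta$ is separating for $\cM(E-z)$. In a finite von Neumann algebra that has a cyclic vector, every separating vector is cyclic. Indeed, the commutant is finite, and the cyclic projection of a separating vector is equivalent to $1$ in it; see \cite[Theorem 7.2.12 and Proposition 9.1.2]{KR}. So $e(\eta)\ge E-z$ as well.
\end{proof}

The cyclic vector required in (b) need not exist, by Example \ref{ex:free}. The next lemma provides it in the square-integrable case, and generalizes the multiplicity one statement in Example \ref{ex:heis}. Here $\cH$ may have any dimension.

\begin{lemma}\label{lem:bessel}
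Let $G$ be unimodular and $\pi$ square-integrable. If $E$ is a central projection such that $\cM E$ is finite, then $E\cK$ has a cyclic vector.
\end{lemma}
\begin{proof}
By Fell absorption, $\Pi\simeq\pi\otimes\overline\pi$ is contained in a multiple of the regular representation $\lambda$. So $\cM$ is isomorphic to a central summand of $\lambda(G)''$, and carries the Plancherel trace $\Tr$. As $\cM E$ is finite, $E$ is a countable sum of central projections of finite trace. Cyclic vectors for central summands can be added, with suitable weights. We may therefore assume $\Tr(E)<\infty$. Then $E$ corresponds to convolution by some $f\in L^2(G)$ with $\|f\|_2^2=\Tr(E)$.

Write $E\cK\simeq\bigoplus_kL^2(\cM)p_k$ with projections $p_k\le E$, and let $Y_k\in E\cK$ correspond to $p_k$. Then $\|Y_k\|^2=\Tr(p_k)$, and by Plancherel's formula
\[
\|EY\|^2=\sum_k\int_G|\langle Y,\Pi(g)Y_k\rangle|^2\,dg\qquad(Y\in\cK).
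\]
Normalize Haar measure so that $\pi$ has formal degree one. Fix a unit vector $v$ and an orthonormal basis $(u_i)$ of $\cH$. The orthogonality relations give
\begin{equation}\label{eq:dim1}
\sum_i\|E(v\otimes u_i)\|^2=\sum_k\int_G\|Y_k^*g^{-1}v\|^2\,dg=\sum_k\Tr(p_k).
\end{equation}
Let $(X_l)$ be an orthonormal basis of $\cK$ consisting of rank-one operators. Again by the orthogonality relations, the functions $\Psi_{l,i}(g)=\pi(g)^*X_l\pi(g)u_i$ are orthonormal in $L^2(G,\cH)$. Moreover,
\[
\langle E(v\otimes u_i),X_l\rangle=\int_Gf(g)\langle gv\otimes gu_i,X_l\rangle\,dg=\int_G\langle f(g)v,\Psi_{l,i}(g)\rangle\,dg .
\]
By Bessel's inequality, the left-hand side of \eqref{eq:dim1} is at most $\|f\|_2^2=\Tr(E)$.

The same argument gives $\sum_k\Tr(p_kz)\le\Tr(z)$ for every central projection $z\le E$. So the center-valued traces of the $p_k$ have sum at most $E$, and the $p_k$ can be replaced by equivalent, mutually orthogonal projections. If $p$ is their sum, then $E\cK\simeq L^2(\cM)p$, which has the cyclic vector $p$.
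\end{proof}

\begin{theorem}\label{thm:sq}
Let $\pi$ be an infinite-dimensional square-integrable irreducible representation of a second countable locally compact group. Then the windows yielding operator recovery form a dense $G_\delta$ subset of $\cH$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:key}(a), we must show that $e(\eta)=1$ for $\eta\in\cR$. If $G$ is unimodular, then $\pi(h)$ is Hilbert--Schmidt for $h\in C_c(G)$, and $\cM$ is semifinite. The claim follows from Lemmas \ref{lem:compact}, \ref{lem:criterion} and \ref{lem:bessel}.

Suppose that $G$ is not unimodular. Conjugation rescales Haar measure by the modular function, and $\varphi_{gv}(x)=\varphi_v(g^{-1}xg)$. So there are $g_k$ such that $\|\varphi_{g_kv}\|_2\to0$ whenever $\varphi_v\in L^2(G)$. Such vectors $v$ are dense, and hence $\varphi_{g_k\eta}\to0$ in $L^2_{\rm loc}(G)$. It follows that the positive definite functions of $P_{g_k\eta}$, $\zeta\otimes g_k\eta$ and $g_k\eta\otimes\zeta$ all tend to zero weak$^*$. Lemma \ref{lem:usc} and \eqref{eq:key}, with $y=1$, now show that $e(\eta)A=0$ implies $A=0$.
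\end{proof}

\begin{remark}
In the unimodular case, the orbit of each such window is a continuous tight frame. It thus defines an informationally complete covariant measurement of rank one. In the nonunimodular case our windows need not be admissible. For the affine groups considered there, \cite{Fu} obtains admissibility in addition.
\end{remark}

\section{Type I groups}

In this section $G$ is of type I, which means that every representation generates a von Neumann algebra of type I. We use the following known facts.
\begin{itemize}
\item Quotients and open subgroups of $G$ are of type I \cite{BH}.
\item A discrete group of type I has an abelian subgroup of finite index \cite{Th}.
\item $C^*(G)$ has a countable composition series $(J_\alpha)$ such that every irreducible representation of $J_{\alpha+1}/J_\alpha$ acts by compact operators \cite[Chapters 4 and 9]{Di}.
\item A locally compact group without small subgroups is a Lie group \cite{MZ}.
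\end{itemize}

Finite-dimensional representations of $G$ play a special role, and we begin by organizing them. Fix a decreasing neighborhood basis $(U_j)$ of the identity. Let $\mathcal F_j$ be the family of representations $\rho$ of dimension at most $j$ with $\|\rho(g)-1\|\le1$ for all $g\in U_j$. Put
\[
N_j=\bigcap_{\rho\in\mathcal F_j}\ker\rho .
\]
These closed normal subgroups decrease, and every finite-dimensional representation is trivial on one of them. Consequently,
\begin{equation}\label{eq:dense}
\begin{gathered}
\text{in a direct integral of finite-dimensional representations,}\\
\text{the vectors fixed by some }N_j\text{ are dense.}
\end{gathered}
\end{equation}
The next lemma is in the spirit of Moore's structure theory \cite{Mo}.

\begin{lemma}\label{lem:structure}
The group $Q=G/N_j$ is a Lie group. It has commuting closed normal subgroups $S$ and $Z$, with $S$ compact, connected and semisimple (possibly trivial) and $Z$ abelian, such that $SZ$ has finite index. In particular, all irreducible representations of open subgroups of $Q$ are finite-dimensional.
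\end{lemma}
\begin{proof}
A group of unitary matrices within distance one of the identity is trivial. So the image of $U_j$ in $Q$ contains no nontrivial subgroup, and $Q$ is a Lie group.

Some finite sum $\rho$ of members of $\mathcal F_j$ has injective differential. Hence the Lie algebra of $Q$ is the sum of a compact semisimple ideal $\mathfrak s$ and its center $\mathfrak z$. Let $S$ be the compact connected subgroup belonging to $\mathfrak s$. The group $Q$ permutes the finitely many weights of $\mathfrak z$ in $\rho$, and these separate the points of $\mathfrak z$. So $Q$ acts on $\mathfrak z$ through a finite group. The outer automorphism group of $\mathfrak s$ is also finite. Therefore $SC$ has finite index in $Q$, where $C$ is the centralizer of the identity component $Q^0$.

The discrete group $Q/Q^0$ is of type I, hence virtually abelian. So $C$ has a closed subgroup $C_1$ of finite index whose commutators lie in $C\cap Q^0$, a central subgroup of $C$. In an irreducible representation of $C_1$ of dimension at most $j$, commutators act as scalars of determinant one. Since $\mathcal F_j$ separates the points of $Q$, all commutators of $C_1$ lie in
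\[
\Phi=\{c\in C\cap Q^0:c^{j!}=1\}.
\]
This group is finite, because $C\cap Q^0$ is an abelian Lie group with finitely many components.

Choose a finite-dimensional representation $\rho_0$ of $Q$ that is injective on $\Phi$. The closure of $\rho_0(C_1)$ is a compact nilpotent Lie group, so its identity component is a torus. The preimage $C_2<C_1$ of this torus has finite index, and its commutators lie in $\Phi\cap\ker\rho_0$. Thus $C_2$ is abelian. Its normalizer contains $SC_2$, so it has finitely many conjugates. Let $Z$ be their intersection.

Finally, an open subgroup $Q_1$ contains $S$. So it has the subgroup $S(Z\cap Q_1)$ of finite index, whose irreducible representations are finite-dimensional. The last statement follows.
\end{proof}

The proof of the main theorem will depend on whether some $N_j$ fixes a nonzero element of $\cK$. The next lemma deals with the case in which this happens.

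We need a theorem of Baggett and Kleppner \cite[Section 3]{BK}. Let $\omega$ be a multiplier on a locally compact abelian group $Z$, and assume that all $\omega$-representations are of type I. Let $W$ be the quotient of $Z$ by the subgroup $\{z:\omega(z,\cdot)=\omega(\cdot,z)\}$. Then $W$ has a square-integrable irreducible projective representation $\tau_0$, injective modulo scalars, such that every irreducible $\omega$-representation of $Z$ is equivalent to $z\mapsto c(z)\tau_0(\dot z)$ for some Borel function $c:Z\to\mathbb T$.

\begin{lemma}\label{lem:caseA}
Let $N=N_j$, and assume that the space $\cK^N$ of $N$-fixed operators is nonzero. Then $\cK^N$ has a cyclic vector for $\Pi$, and $\pi$ has negligible cross terms.
\end{lemma}
\begin{proof}
\textbf{Step 1: Passing to a projective representation.}
A nonzero compact operator commutes with $\pi(N)$. So $\pi|_N$ contains a finite-dimensional irreducible representation $\theta$. By irreducibility, $\cH$ is the direct sum of the isotypic components $\cH_{\theta'}$ of the conjugates $\theta'$ of $\theta$. The stabilizer $G_\theta$ is closed and of countable index, hence open, and it acts irreducibly on $\cH_\theta$. By Mackey's theory \cite[Section 8]{Ma},
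\[
\cH_\theta=\mathbb C^s\otimes M,\qquad\pi(g)|_{\cH_\theta}=\widetilde\theta(g)\otimes\tau(gN)\quad(g\in G_\theta).
\]
Here $\widetilde\theta$ is a projective extension of $\theta$, and $\tau$ is an irreducible $\omega$-representation of $Q_\theta=G_\theta/N$, for some multiplier $\omega$.

Let $S,Z$ be as in Lemma \ref{lem:structure}, and put $Z_\theta=Z\cap Q_\theta$. Then $SZ_\theta$ is an open normal subgroup of finite index in $Q_\theta$. Tensoring with $\widetilde\theta$ turns an $\omega$-representation of $SZ_\theta$ into a representation of an open subgroup of $G$, with isomorphic commutant. So all $\omega$-representations of $SZ_\theta$ are of type I. In each of them the operators of $S$ commute with those of $Z_\theta$, since $S$ has no nontrivial characters.

If $\kappa$ is a factor $\omega$-representation of $Z_\theta$, then the induced $\omega$-representation of $SZ_\theta$ restricts to a multiple of $\kappa$. As $S$ is compact, it generates a direct sum of matrix algebras over $\kappa(Z_\theta)''$. Hence $\kappa$ is of type I, and the Baggett--Kleppner theorem applies to $Z_\theta$.

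The restriction of $\tau$ to the finite index subgroup $SZ_\theta$ is a finite sum of irreducibles. Each of these is the tensor product of a finite-dimensional projective representation of $S$ and an irreducible one of $Z_\theta$. We can therefore write
\begin{equation}\label{eq:tau}
M=M_0\otimes\mathbb C^r,\qquad\tau(z)=\tau_0(\dot z)\otimes\operatorname{diag}(c_1(z),\dots,c_r(z))\quad(z\in Z_\theta).
\end{equation}
We use the same function $c_i$ for equivalent summands. Then $\tau(Z_\theta)'\subset1\otimes\mathbb C^{r\times r}$, and so $\tau(S)\subset1\otimes U(r)$.

\smallskip\noindent
\textbf{Step 2: $\cK^N$ is cyclic.}
Let $\Lambda=\{\tau_0(w)\otimes U:w\in W,\ U\in U(r)\}$. This is a locally compact extension of the abelian group $W$ by $U(r)$, so all its closed subgroups are unimodular. Its action on $M$ is faithful and square-integrable. The matrix coefficients therefore vanish at infinity, and $\Lambda$ is embedded as a closed subgroup in the unitary group of $M$.

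Let $\Gamma$ and $\Gamma_0$ be the strong closures of $\mathbb T\tau(Q_\theta)$ and $\mathbb T\tau(SZ_\theta)$ in this unitary group. Then $\Gamma_0\subset\Lambda$, and $\Gamma_0$ has finite index in $\Gamma$. So $\Gamma$ is locally compact and unimodular. By restriction from $\Lambda$, the action of $\Gamma_0$ on $M$ is contained in a multiple of its regular representation. Since the index is finite, the same holds for $\Gamma$. As $\Gamma$ acts irreducibly, its action is square-integrable.

The conjugation actions of $\Gamma$ and $Q_\theta$ on the Hilbert--Schmidt space $HS(M)$ generate the same von Neumann algebra. It is finite, since all irreducible representations of $Q_\theta$ are finite-dimensional. By Lemma \ref{lem:bessel}, it has a cyclic vector. Now $\cK^N$ is the direct sum of the $G$-translates of $1\otimes HS(M)$, so this vector is cyclic for $\cK^N$.

\smallskip\noindent
\textbf{Step 3: The cross terms are negligible.}
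Since $\tau_0$ is square-integrable and $W$ is unimodular, \eqref{eq:tau} shows that $\int_{Z_\theta}m(z)\tau(z)\,dz$ is compact for $m\in L^1(Z_\theta)$. By Weil's formula, the same is true with $Q_\theta$ in place of $Z_\theta$. For $h\in C_c(G_\theta)$, the operator $\pi(h)|_{\cH_\theta}$ is an $s\times s$ matrix of such integrals, and hence compact. By Lemma \ref{lem:compact}, \eqref{eq:cross} holds for weakly null sequences in $\cH_\theta$, and likewise in each $\cH_{\theta'}$.

Now let $(v_k)$ be any weakly null sequence in $\cH$. By density and subadditivity, we may assume that $\zeta$ lies in one component $\cH_{\theta''}$, and that $A$ lies in the isotypic component of $\Pi|_N$ of one finite-dimensional irreducible representation $\chi$. Intertwiners preserve these components. Hence, for $v\in\cH_{\theta'}$, all intertwiners map $\zeta\otimes v$ into $A^\perp$, unless $\chi\subset\theta''\otimes\overline{\theta'}$. This condition means $\theta'\subset\theta''\otimes\overline\chi$, and holds for only finitely many $\theta'$. So only finitely many components of $v_k$ contribute, and $F(\zeta\otimes v_k,A)\to0$. The argument for $v_k\otimes\zeta$ is the same.
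\end{proof}

In the remaining case the cross terms need not be negligible. This occurs, for instance, for the $ax+b$ group. We then choose the direction in which $\eta$ is moved by means of the following lemma.

\begin{lemma}\label{lem:minimal}
Let $Y$ be a vector in any representation of $G$. There are $g_k\in G$ such that $\varphi_{g_kY}$ converges weak$^*$ to a functional whose GNS representation is zero or a direct integral of finite-dimensional representations.
\end{lemma}
\begin{proof}
The weak$^*$ closure of $\{\varphi_{gY}:g\in G\}$ is a compact metrizable space on which $G$ acts by conjugation. Choose a minimal nonempty closed invariant subset $\mathcal P$, and let $\psi\in\mathcal P$. Decompose the GNS representation of $\psi$ into irreducibles $\sigma_x$, so that $\psi=\int\varphi_{\xi_x}\,d\nu(x)$ with unit vectors $\xi_x$ and a finite measure $\nu$. We claim that almost all $\sigma_x$ are finite-dimensional.

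Suppose not. Since the composition series is countable, there is an ideal $J=J_{\alpha+1}$ and a set $X$ with $\nu(X)>0$ such that, for $x\in X$, the representation $\sigma_x$ is infinite-dimensional and $\sigma_x(J)$ is the algebra of compact operators. The function $m(\psi')=\|\psi'|_J\|$ is invariant and lower semicontinuous. By minimality, it is constant on $\mathcal P$.

Write $\psi=\psi_0+\psi_1+\psi_2$, where $\psi_0$ is the integral over $X$ and $\psi_2$ is the integral over $\{x:\sigma_x(J)=0\}$. Then $m(\psi)=\|\psi_0\|+\|\psi_1\|$. Choose a measurable field of positive injective operators $D_x$ of Hilbert--Schmidt norm one. The representation $\int_X^\oplus\sigma_x\otimes\overline{\sigma_x}\,d\nu(x)$ has no nonzero invariant vector. So Lemma \ref{lem:mix}(a) gives $h_k\in G$ with
\[
\int_X\langle D_xh_k\xi_x,h_k\xi_x\rangle\,d\nu(x)\to0 .
\]
Along a subsequence, $h_k\xi_x\to0$ weakly for almost all $x\in X$. By dominated convergence, the corresponding conjugates of $\psi_0$ tend to zero on $J$. Those of $\psi_2$ vanish on $J$. Hence any limit point $\psi'\in\mathcal P$ of the conjugates of $\psi$ satisfies $m(\psi')\le\|\psi_1\|<m(\psi)$, a contradiction.
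\end{proof}

\begin{lemma}\label{lem:findim}
Let $\sigma$ be a direct integral of finite-dimensional representations, and let $\xi$ be a vector in its space. If $v_i\to0$ weakly in $\cH$, then
\[
F(v_i\otimes\xi,A)\to0\quad\text{and}\quad F(\xi\otimes v_i,A)\to0\qquad(A\in\cK),
\]
where the tensors lie in the spaces of $\pi\otimes\overline\sigma$ and $\sigma\otimes\overline\pi$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement. Write $\sigma=\int^\oplus\sigma_x\,d\nu(x)$.

Each $\pi\otimes\overline{\sigma_x}$ is a finite sum of irreducibles. To see this, let $n=\dim\sigma_x$, and let $T=(T_{ab})_{a,b\le n}$ be a nonzero projection in the commutant. By Schur's lemma, $\sum_aT_{aa}$ is a scalar $c(T)$, and $1=\|T\|\le\sum_a\|T_{aa}\|\le nc(T)$. Since $c(1)=n$, there are at most $n^2$ mutually orthogonal projections of this kind.

The von Neumann algebra generated by $(\pi\otimes\overline\sigma)\oplus\Pi$ is of type I. So its identity is a sum of abelian projections. On the first summand, such a projection decomposes as $\int^\oplus p_x\,d\nu(x)$, where almost every $p_x$ is an abelian projection in $(\pi\otimes\overline{\sigma_x})(G)''$. By the previous paragraph, $p_x$ has finite rank. Dominated convergence now gives $\|q(v_i\otimes\xi)\|\to0$ for every finite sum $q$ of these abelian projections. As $q$ can be chosen with $\|A-qA\|$ arbitrarily small, the claim follows from \eqref{eq:proj}.
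\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a second countable locally compact group of type I, and let $\pi$ be an infinite-dimensional irreducible representation of $G$. Then the windows yielding operator recovery form a dense $G_\delta$ subset of $\cH$. In particular, $\pi$ does phase retrieval.
\end{theorem}
\begin{proof}
Let $\eta\in\cR$. By Lemma \ref{lem:key}(a), it suffices to show that $e(\eta)=1$. Let $E_j$ be the projection onto $\cK^{N_j}$. These projections increase, and they are central in $\cM$ because $N_j$ is normal.

\smallskip\noindent
\textbf{Step 1: The case in which some $E_j$ is nonzero.}
By Lemma \ref{lem:caseA}, $\pi$ has negligible cross terms, and every $E_j\cK$ has a cyclic vector. The algebras $\cM E_j$ are finite by Lemma \ref{lem:structure}. So Lemma \ref{lem:criterion} gives $e(\eta)\ge E_\infty$ and $e(\eta)\ge E_j$ for all $j$.

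The algebra $\cM(1-E_\infty)$ is finite and of type I. Hence the corresponding subrepresentation of $\Pi$ is a direct integral of finite-dimensional representations. By \eqref{eq:dense}, $\sup_jE_j\ge1-E_\infty$. Thus $e(\eta)=1$.

From now on we assume that $E_j=0$ for all $j$. We fix $A\in\cK$ with $\|A\|\le1$ and $e(\eta)A=0$.

\smallskip\noindent
\textbf{Step 2: Moving the window.}
Apply Lemma \ref{lem:minimal} to the vector $\eta\oplus P_\eta$ in $\pi\oplus\Pi$. Let $\psi$ be the limit and $\sigma$ its GNS representation. Along a subsequence, $\varphi_{g_k\eta}$ and $\varphi_{P_{g_k\eta}}$ converge separately. Their limits are dominated by $\psi$, so they equal $\varphi_\xi$ and $\varphi_{\xi'}$ for vectors $\xi,\xi'$ in the space of $\sigma$.

By \eqref{eq:dense} and our assumption, every intertwiner from $\sigma$ to $\Pi$ is zero. Hence Lemma \ref{lem:usc} gives $F(yP_{g_k\eta},A)=F(P_{g_k\eta},y^*A)\to0$ for $y\in\cM$. Furthermore, for $\zeta'\in\cH$,
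\[
\varphi_{\zeta'\otimes g_k\eta}=\varphi_{\zeta'}\overline{\varphi_{g_k\eta}}\longrightarrow\varphi_{\zeta'\otimes\xi}\quad\text{weak}^*,
\]
and similarly with the factors interchanged. Let $y$ be a finite linear combination of group elements, so that it acts in every representation. Then \eqref{eq:key} and Lemma \ref{lem:usc} yield
\begin{equation}\label{eq:limit}
\begin{split}
|\langle yP_{\zeta'},A\rangle|\le{}&\|\Pi(y)\|\,\|\zeta'\|^2\,\delta(t\|\zeta'\|)\\
&+t^{-1}F(y(\zeta'\otimes\xi),A)+t^{-1}F(y(\xi\otimes\zeta'),A).
\end{split}
\end{equation}

\smallskip\noindent
\textbf{Step 3: Cancelling the cross terms.}
Fix a unit vector $\zeta$, a number $t>0$ and an index $j$. Let $\xi_j$ be the projection of $\xi$ onto the $N_j$-fixed vectors. Since $E_j=0$, Lemma \ref{lem:mix}(b) provides $n_i\in N_j$ with $\pi(n_i)\to0$ weakly. We apply \eqref{eq:limit} with
\[
y_i=1+n_i^{-1},\qquad\zeta_i=\zeta-n_i\zeta .
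\]
Since $A$ is compact,
\[
\langle y_iP_{\zeta_i},A\rangle=\langle P_{\zeta-n_i\zeta}+P_{\zeta-n_i^{-1}\zeta},A\rangle\longrightarrow2\langle P_\zeta,A\rangle .
\]
On the other hand, $n_i$ fixes $\xi_j$, and therefore
\[
y_i(\zeta_i\otimes\xi_j)=v_i\otimes\xi_j,\qquad y_i(\xi_j\otimes\zeta_i)=\xi_j\otimes v_i,\qquad v_i=n_i^{-1}\zeta-n_i\zeta .
\]
The vectors $v_i$ tend to zero weakly, so Lemma \ref{lem:findim} applies to these tensors. Replacing $\xi$ by $\xi_j$ changes each of the two values of $F$ in \eqref{eq:limit} by at most $4\|\xi-\xi_j\|$. Letting $i\to\infty$, we obtain
\[
2|\langle P_\zeta,A\rangle|\le8\,\delta(2t)+8\,t^{-1}\|\xi-\xi_j\| .
\]
By \eqref{eq:dense}, $\xi_j\to\xi$. Let $j\to\infty$ and then $t\to0$. This shows $\langle P_\zeta,A\rangle=0$ for all $\zeta$. Hence $A=0$, and $e(\eta)=1$.
\end{proof}

\section{Finite groups}

For a finite group $G$, F\"uhr and Oussa \cite{FO} define
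\[
p_0(\pi,\eta)=\max_{f\ne0}\frac{|\{g\in G:V_\eta f(g)=0\}|}{|G|},\qquad p_0(\pi)=\min_{\eta\neq0}p_0(\pi,\eta).
\]
Their induction for $p$-groups uses the inequality $p_0<1/2$, which they verify under restrictions on the group. We show that it holds for every irreducible representation of every finite group. The dimension count in Step 1 below is a form of Atkinson's bound for spaces of matrices of bounded rank \cite{At}. Related counts for the symmetric group appear in \cite{HMS}.

\begin{theorem}\label{thm:p0}
Let $\pi$ be an irreducible representation of dimension $d$ of a finite group $G$. For all $\eta$ in a nonempty Zariski open set,
\[
p_0(\pi,\eta)\le\frac{d-1}{2d}.
\]
For every $d=2^n$ there is an example with $p_0(\pi)=(d-1)/(2d)$.
\end{theorem}
\begin{proof}
Call $B\subset G$ deficient if there is no $\eta$ for which $\pi(B)\eta$ spans $\cH$. For each of the other subsets $B$, the vectors $\eta$ for which $\pi(B)\eta$ spans $\cH$ form a nonempty Zariski open set. If $\eta$ lies in the intersection of these finitely many sets, then the zero set of every $V_\eta f$ with $f\ne0$ is deficient. So it suffices to bound the size of a deficient set $B$. Let $\mathcal L$ be the span of $\pi(B)$.

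\smallskip\noindent
\textbf{Step 1: There is a projection $P$ of rank $m\ge1$ with $\dim P\mathcal L\le m(m-1)/2$.}
Near a point where $\dim\mathcal L\eta$ is maximal, Cramer's rule gives nonzero linear functionals $\ell_\eta$ on $\cH$, depending holomorphically on $\eta$, with
\begin{equation}\label{eq:ell}
\ell_\eta(X\eta)=0\qquad(X\in\mathcal L).
\end{equation}
Let $U$ be their span, and choose a basis $\ell_i=\ell_{\eta_i}$, $i=1,\dots,m$, of $U$. Let $P$ be the orthogonal projection whose kernel is the common kernel of $U$. Differentiating \eqref{eq:ell} at $\eta_i$ in a direction $v$ gives $\ell_i(Xv)=-\ell'(X\eta_i)$ for some $\ell'\in U$. Hence $PX\eta_i=0$ implies $\ell_i\circ X=0$.

Suppose that $X\in\mathcal L$ satisfies the $m(m-1)/2$ conditions $\ell_k(X\eta_i)=0$ for $i<k$. We show by induction that $\ell_i\circ X=0$ for all $i$. The vector $X\eta_i$ is annihilated by $\ell_k$ for $k<i$ by the induction hypothesis, for $k=i$ by \eqref{eq:ell}, and for $k>i$ by assumption. So $PX\eta_i=0$, and $\ell_i\circ X=0$. Thus $PX=0$, which proves the bound.

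\smallskip\noindent
\textbf{Step 2: Counting.}
For every operator $X$, Schur orthogonality gives
\[
\frac1{|G|}\sum_{g\in G}|\langle\pi(g),X\rangle|^2=\frac{\|X\|_2^2}{d}.
\]
Sum this over an orthonormal basis of $P\mathcal L$. Each $g\in B$ contributes $\|P\pi(g)\|_2^2=m$ to the sum over $G$. Therefore $m|B|/|G|\le m(m-1)/(2d)$, and the estimate follows from $m\le d$.

\smallskip\noindent
\textbf{Step 3: Sharpness.}
Let $G$ be the group of the real matrices $\pm M_lT_k$ on $\ell^2(\mathbb Z_2^n)$, where $T_k$ and $M_l$ are the translations and modulations. It acts irreducibly. The matrix $M_lT_k$ is skew-symmetric iff $k\cdot l=1$, which holds for $d(d-1)/2$ of the $d^2$ pairs $(k,l)$. For every $\eta\neq0$, the function $V_\eta\overline\eta$ vanishes at all these elements.
\end{proof}

\begin{remark}
The theorem says that every subset containing at least half of a generic orbit spans $\cH$. So the orbit has the complement property of \cite{BCE}. By the criterion proved there, generic real orbits of every absolutely irreducible real representation of a finite group do phase retrieval over $\mathbb R$.
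\end{remark}

For nilpotent groups, an elementary observation supplies the finite-dimensional case of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:nil}
Every irreducible representation of a second countable nilpotent group of type I has a window that yields operator recovery. This applies in particular to all finite nilpotent groups.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main} we may assume $d=\dim\cH<\infty$. As $G$ is nilpotent, $\pi$ is induced from a character of a subgroup $L$ of index $d$. Let $u$ be a corresponding eigenvector for $L$. An irreducible representation $\rho$ of $L$ occurs in $\pi|_L$ at most $\dim\rho$ times, by Frobenius reciprocity and because $\operatorname{ind}_L^G\rho$ has dimension $d\dim\rho$. Hence $\pi|_L$ has a cyclic vector $v$.

Now $\Pi(L)(u\otimes v)$ spans $u\otimes\cH$, so $u\otimes v$ is cyclic for $\Pi$. Choose $g_1,\dots,g_{d^2}$ such that the operators $g_iu\otimes g_iv$ form a basis of $\cK$. Their determinant is a nonzero polynomial $D(u,\overline v)$. Then $D(\eta,\overline\eta)$ does not vanish identically, and every $\eta$ with $D(\eta,\overline\eta)\ne0$ yields operator recovery.
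\end{proof}

\section*{Concluding remarks}

Theorems \ref{thm:sq} and \ref{thm:main} are existence results. They give neither explicit windows nor stability estimates. Their proofs use infinite dimensionality in an essential way, through sequences of group elements that tend weakly to zero. The question from \cite{LJBCH}, whether every irreducible representation of a finite group has a maximal spanning vector, is therefore not settled here.

Example \ref{ex:free} shows that the type I hypothesis cannot simply be dropped from the statement about operator recovery. The obstruction there is a multiplicity in the finite part of $\Pi$. It produces Hilbert--Schmidt operators that the orbit does not detect, but not necessarily operators of rank two. We do not know whether phase retrieval itself holds for every irreducible representation of every second countable locally compact group.

\end{document}
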